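# Minimax estimation of Gaussian mixtures on hyperbolic space: an exact constant and a parity effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normal law has several analogues on the hyperbolic space $\mathbb H^d$, $d\ge2$. For four of them, we find the minimax rate, in integrated squared error, for estimating a location mixture with fixed scale and arbitrary mixing distribution from $n$ independent observations. For the wrapped Gaussian law in every dimension, and for the Riemannian Gaussian law in even dimension, the minimax risk is asymptotic to $\omega_d\,(\log n/(4\pi^2))^d/n$ whatever the scale, where $\omega_d$ is the volume of the Euclidean unit ball. For the Riemannian Gaussian law in odd dimension, and for the heat kernel, it has the Euclidean order $(\log n)^{d/2}/n$. For the hyperboloid law, it has order $(\log n)/n$ in every dimension. Recursive estimators attain these rates, and keep them for stationary processes with summable strong mixing coefficients.

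**Keywords** Hyperbolic space · Gaussian mixtures · Minimax risk · Recursive density estimation · Strongly mixing processes

**Mathematics Subject Classification** 62G07 · 62C20 · 62R30 · 43A90

## 1 Introduction

Data on a curved space call for estimators adapted to its geometry. Pelletier [21] constructed a kernel density estimator on Riemannian manifolds. Building on Masry [19], Gbaguidi Amoussou, Djibril Moussa, Ogouyandjou and Diop [5] gave conditions under which a recursive version is strongly consistent for strongly mixing processes. They tested it on the Poincaré disk with two different "Gaussian" laws. The first is the Riemannian Gaussian law [23], whose density is proportional to $e^{-r^2/2\sigma^2}$ at distance $r$ from its center. The second is the wrapped Gaussian law, the image of a normal vector under the exponential map.

In $\mathbb R^d$ these two laws coincide, and their location mixtures can be estimated at the minimax rate $(\log n)^{d/2}/n$ in integrated squared error (Kim [15], Kim and Guntuboyina [16]). On hyperbolic and related spaces, the minimax results known to us concern Sobolev balls. Asta [1, 2] treated density estimation, while Huckemann et al. [11] and Haff et al. [9] treated deconvolution. For mixture densities, the Sobolev theory gives upper bounds $O(n^{-1+\varepsilon})$ and no lower bound.

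We ask what the Euclidean rate becomes on $\mathbb H^d$, and whether the choice of Gaussian law matters. To the two laws of [5] we add the heat kernel and the hyperboloid law [14]. The minimax risk, multiplied by $n$, has the following order.

| Law | $d$ even | $d$ odd, $d\geq3$ |
|---|---|---|
| Wrapped Gaussian | $(\log n)^d$ | $(\log n)^d$ |
| Riemannian Gaussian | $(\log n)^d$ | $(\log n)^{d/2}$ |
| Heat kernel | $(\log n)^{d/2}$ | $(\log n)^{d/2}$ |
| Hyperboloid | $\log n$ | $\log n$ |

For the entries $(\log n)^d$ we also find the exact constant. On the Poincaré disk, both laws of [5] lead to the asymptotic risk $(\log n)^2/(16\pi^3n)$, for every fixed $\sigma$. Riemannian Gaussian mixtures are therefore asymptotically harder to estimate in dimension two than in dimension three.

Two mechanisms explain the table. A singularity at the complex distance $i\pi$ slows the spectral decay of the wrapped and Riemannian Gaussian laws, except that it cancels for the latter in odd dimension. For the hyperboloid law, spectral decay predicts the wrong rate $(\log n)^d/n$, and the use of complex frequencies removes $d-1$ logarithms.

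We borrow several tools. The recursive form of the estimators goes back to Wolverton and Wagner [26], and spectral cutoffs are used in [1, 11]. The lower bounds follow the van Trees method of Gill and Levit [6]. Exact constants for analytic classes on the line are due to Golubev and Levit [7] and Schipper [24]. Continuation to complex frequencies with norms bounded uniformly over the space is an idea of Kunze and Stein [18]. The spherical transform of $e^{-r^2/2\sigma^2}$ in low dimensions was examined in [3], in connection with positive definiteness.

Section 2 collects the background. Section 3 contains the estimators, the theorems and their proofs. Section 4 returns to the Poincaré disk, and Sect. 5 lists open questions.

## 2 Preliminaries

Throughout, $d\ge2$ and $\rho=(d-1)/2$, so that $2\rho+1=d$. We write $\zeta=\tau+i\eta$ and $\langle\tau\rangle=1+|\tau|$. The positive constants $c,C$ may depend on $d$, on $\sigma$ and on the strip or line in which $\zeta$ varies.

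### 2.1 Some notions from hyperbolic geometry

See [10, 12, 17] for this material. We realize $M=\mathbb H^d$ as the set of points $p=(x,y)\in\mathbb R^{d-1}\times(0,\infty)$, with metric $y^{-2}(|dx|^2+dy^2)$, volume $dv=y^{-d}dx\,dy$ and distance $r(p,z)$. With $o=(0,1)$,
$$\cosh r(o,p)=\frac{|x|^2+y^2+1}{2y}.$$
A sphere of radius $r$ has area $d\,\omega_d\sinh^{2\rho}r$.

A function $k(r)$ is identified with the radial function $k(r(o,\cdot))$. For a measure or a function $\mu$, set
$$(\mu*k)(p)=\int k(r(z,p))\,\mu(dz).$$
Convolution of radial functions is commutative.

The spherical function $\varphi_\zeta(r)$ is the mean of $y^{\rho+i\zeta}$ over the sphere of radius $r$ about $o$. Since $|\log y|\le r$ on this sphere,
$$|\varphi_\zeta(r)-1|\le e^{(\rho+|\zeta|)r}-1. \tag{2.1}$$
For real $\lambda$ we have $|\varphi_\lambda|\le1$, and $\varphi_\lambda(r)\to0$ as $\lambda\to\infty$ when $r>0$. The spherical transform $\hat k(\zeta)=\int k\varphi_\zeta\,dv$ is even, and $\hat k(i\rho)=\int k\,dv$. If $E$ is bounded, $\Delta E=-(\zeta^2+\rho^2)E$ and $k$ is integrable, the mean value property gives
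$$E*k=\hat k(\zeta)E. \tag{2.2}$$

The Plancherel measure on $(0,\infty)$ is
$$\nu(d\lambda)=\frac{d\,\omega_d}{(2\pi)^d}\left|\frac{\Gamma(\rho+i\lambda)}{\Gamma(i\lambda)}\right|^2d\lambda .$$
Its density is bounded near $0$ and of order $\lambda^{2\rho}$ at infinity, and
$$V(T):=\nu([0,T])\sim\omega_d\,(T/2\pi)^d\qquad(T\to\infty).$$

Let $K$ denote the modified Bessel function of the second kind. For $\xi\in\mathbb R^{d-1}\setminus\{0\}$, the function
$$E_\zeta(p)(\xi)=y^\rho K_{i\zeta}(|\xi|y)\,e^{-i\xi\cdot x}$$
of $p$ solves $\Delta E=-(\zeta^2+\rho^2)E$. For $a>|\eta|$, formula 6.576.4 of [8] reads
$$\int_0^\infty|K_{i\zeta}(s)|^2s^{2a-1}ds=\frac{2^{2a-3}}{\Gamma(2a)}\,\Gamma(a+\eta)\Gamma(a-\eta)\,|\Gamma(a+i\tau)|^2. \tag{2.3}$$
With $s=|\xi|y$, the measure $y^{2\rho}d\xi$ becomes a constant multiple of $s^{2\rho-1}ds$. Hence, for $|\eta|<\rho$, the vector $E_\zeta(p)$ lies in $\mathcal H=L^2(\mathbb R^{d-1})$, and its norm does not depend on $p$. For real $\lambda$, put
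$$\mathcal N(\lambda)=\|E_\lambda(o)\|,\qquad e_\lambda(p)=\frac{E_\lambda(p)}{\mathcal N(\lambda)},\qquad \tilde\mu(\lambda)=\int e_\lambda\,d\mu .$$

**Theorem 2.1** (Plancherel [10, 12]) *The inner product $(e_\lambda(p),e_\lambda(z))$ equals $\varphi_\lambda(r(p,z))$. The map $g\mapsto\tilde g$ extends from $L^1\cap L^2$ to an isometry $U$ of $L^2(M)$ into $L^2(\nu;\mathcal H)$.*

By (2.2), $\widetilde{\mu*k}=\hat k\,\tilde\mu$. In particular $\|k\|^2=\int|\hat k|^2d\nu$ for radial $k$.

**Lemma 2.2** *Let $\eta>\rho$. Let $m$ be even, real on $\mathbb R$, holomorphic near the strip $|\operatorname{Im}\zeta|\le\eta$, and uniformly decreasing there faster than any power. Then $k(r)=\int m(\lambda)\varphi_\lambda(r)\,\nu(d\lambda)$ is real and integrable, $\hat k=m$ on $|\operatorname{Im}\zeta|\le\rho$, $|k|\le\int|m|\,d\nu$, and*
$$|k(r)|\le Ce^{-(\rho+\eta)r}\int_{\mathbb R}|m(\tau+i\eta)|\,\langle\tau\rangle^\rho d\tau\qquad(r\ge1).$$

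*Proof* Harish-Chandra's form of the inversion formula is
$$k(r)=C\int_{\mathbb R}m(\lambda)\,\Phi_\lambda(r)\,\mathbf c(-\lambda)^{-1}d\lambda .$$
By [17, Sect. 2], $\Phi_\zeta(r)$ and $\mathbf c(-\zeta)^{-1}$ are holomorphic for $\operatorname{Im}\zeta\ge0$. There they are bounded by $Ce^{-(\rho+\operatorname{Im}\zeta)r}$ (for $r\ge1$) and by $C(1+|\zeta|)^\rho$, respectively. Moving the line of integration to $\mathbb R+i\eta$ gives the estimate, and hence integrability. The inversion theorem and analytic continuation give $\hat k=m$. □

We also use the Paley–Wiener theorem [17]: if $m$ is the Euclidean Fourier transform of an even smooth function supported in $[-\delta,\delta]$, then the corresponding $k$ vanishes for $r>\delta$.

### 2.2 Strongly mixing processes

For a stationary process $(X_j)$, let $\alpha(l)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_j,\,j\le0)$ and $B\in\sigma(X_j,\,j\ge l)$.

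**Theorem 2.3** (Dehling and Philipp [4]) *There is an absolute constant $C_0$ with the following property. If $Y,Y'$ are bounded random vectors in a separable Hilbert space, measurable with respect to these two $\sigma$-fields respectively, then*
$$|\mathbb E(Y,Y')-(\mathbb EY,\mathbb EY')|\le C_0\,\alpha(l)\,\|Y\|_\infty\|Y'\|_\infty .$$

### 2.3 Some estimates for Bessel functions

Put $\gamma(\tau)=\langle\tau\rangle^{-1/2}e^{-\pi|\tau|/2}$. By (2.3) and Stirling's formula, $\mathcal N(\lambda)\asymp\langle\lambda\rangle^\rho\gamma(\lambda)$. The representation $2K_{i\zeta}(s)=\int_{\mathbb R}e^{i\zeta u-s\cosh u}du$ gives
$$|K_{i\zeta}(s)|\le K_a(s)\le C_a\,s^{-a}\qquad(a>0,\ |\eta|\le a). \tag{2.4}$$

**Lemma 2.4** *Let $\eta$ stay in a bounded interval and fix $t>0$.*

*(i) If $|\tau|\ge1$ and $0<s\le\sqrt{2|\tau|}$, then $|K_{i\zeta}(s)|\le C\gamma(\tau)(|\tau|/s)^{|\eta|}$.*

*(ii) For all $\tau$, $|K_{i\zeta}(t)|\le C\gamma(\tau)\langle\tau\rangle^{|\eta|}$. For each fixed $\eta\ne0$, also $|K_{i\zeta}(t)|\ge c\gamma(\tau)\langle\tau\rangle^{|\eta|}$.*

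*(iii) As $\tau\to+\infty$, $K_{i\tau}(t)=\sqrt{2\pi}\,\gamma(\tau)\left[\sin\left(\tau\log\frac{2\tau}{et}+\frac\pi4\right)+o(1)\right]$.*

*Proof* Start from the series
$$K_{i\zeta}(s)=\frac12\sum_\pm\Gamma(\pm i\zeta)\,(s/2)^{\mp i\zeta}\sum_{j\ge0}\frac{(s^2/4)^j}{j!\,(1\mp i\zeta)_j}.$$
Since $|(1\mp i\zeta)_j|\ge|\tau|^j$, the inner sums are $1+O(s^2/|\tau|)$ in the range of (i). Also $|\Gamma(\pm i\zeta)|\asymp\gamma(\tau)|\tau|^{\mp\eta}$ for $|\tau|\geq1$. This gives (i), and gives (ii) for large $|\tau|$. Stirling's formula for the argument of $\Gamma(i\tau)$ gives (iii).

For bounded $\tau$, the lower bound in (ii) follows from Pólya's theorem [22] that $\zeta\mapsto K_{i\zeta}(t)$ has only real zeros. Indeed, at a zero, $\zeta^2$ is a Dirichlet eigenvalue of the positive operator $-\partial_u^2+e^{2u}$ on $(\log t,\infty)$. □

## 3 Main results

Fix $\sigma>0$ and consider the radial probability densities
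$$h_{\rm wr}(r)\propto e^{-r^2/2\sigma^2}\Big(\frac r{\sinh r}\Big)^{d-1},\qquad h_{\rm Rie}(r)\propto e^{-r^2/2\sigma^2},\qquad h_{\rm hyp}(r)\propto e^{-\sigma^{-2}\cosh r},$$
together with the heat kernel $h_{\rm heat}$, defined by $\hat h_{\rm heat}(\zeta)=e^{-\sigma^2(\zeta^2+\rho^2)/2}$. We distinguish three cases.

- **Case I:** $h=h_{\rm wr}$, or $h=h_{\rm Rie}$ with $d$ even.
- **Case II:** $h=h_{\rm heat}$, or $h=h_{\rm Rie}$ with $d$ odd.
- **Case III:** $h=h_{\rm hyp}$.

Let $\mathcal F(h)$ be the set of all $\mu*h$, where $\mu$ is a probability measure on $M$. The minimax risk is
$$R_n(h)=\inf_{f_n}\ \sup_{f\in\mathcal F(h)}\ \mathbb E\int_M(f_n-f)^2dv,$$
where $f_n$ ranges over all estimators based on $n$ independent observations with density $f$.

**Theorem 3.1** *For fixed $d\ge2$ and $\sigma>0$, as $n\to\infty$,*
$$R_n(h)\sim\frac{\omega_d}{n}\Big(\frac{\log n}{4\pi^2}\Big)^d\quad\text{in Case I},$$
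$$R_n(h)\asymp\frac{(\log n)^{d/2}}n\quad\text{in Case II},\qquad R_n(h)\asymp\frac{\log n}n\quad\text{in Case III}.$$

The upper bounds are proved in Sect. 3.3 and the lower bounds in Sect. 3.4. The upper bounds extend to stationary processes, for which we use the following assumptions.

**H1** $X_0$ has a density $f\in\mathcal F(h)$.

**H2** $\sum_{l\ge1}\alpha(l)<\infty$.

**H3** $\mathbb P(X_0=X_l)=0$ for all $l\ge1$.

### 3.1 Spherical transforms of the four laws

In each case $\hat h$ is entire, even and real on $\mathbb R$.

**Lemma 3.2** *We have $\hat h_{\rm hyp}(\zeta)=K_{i\zeta}(\sigma^{-2})/K_\rho(\sigma^{-2})$. Moreover, as $\tau\to+\infty$, uniformly for bounded $\eta$:*

*(i) In Case I, $\hat h(\zeta)=c_*\,\zeta^{-a}e^{-\pi\zeta}(1+o(1))$ with $c_*\ne0$, where $a=1$ for $h_{\rm wr}$ and $a=d+1$ for $h_{\rm Rie}$.*

*(ii) For odd $d$, $\hat h_{\rm Rie}(\zeta)=\zeta^{-\rho}e^{-\sigma^2\zeta^2/2}\,[\Theta(\sigma^2\zeta)+o(1)]$, where $\Theta$ is a nonzero trigonometric polynomial.*

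*Proof* Write $h(r)=F(\cosh r)$. In $\hat h(\zeta)=\int h\,y^{\rho+i\zeta}dv$, substitute $y=e^u$ and $|x|^2=2ys$. This gives
$$\hat h(\zeta)=C\int_{\mathbb R}e^{i\zeta u}A(u)\,du,\qquad A(u)=\int_0^\infty F(\cosh u+s)\,s^{\rho-1}ds. \tag{3.1}$$
For $h_{\rm hyp}$, $A(u)$ is a multiple of $e^{-\sigma^{-2}\cosh u}$. The first claim follows, since $\hat h(i\rho)=1$.

**Step 1: Continuation of $A$.** Let $h$ be $h_{\rm wr}$ or $h_{\rm Rie}$. It is even and holomorphic for $|\operatorname{Im}r|<\pi$, so $F$ is holomorphic off $(-\infty,-1]$. Hence $A$ is holomorphic for $|\operatorname{Im}u|<\pi$. For $u>0$, a change of variable gives
$$A(u)=\int_0^\infty h(u+s)\sinh(u+s)\,\big[2\sinh(u+s/2)\sinh(s/2)\big]^{\rho-1}ds .$$
In the right half-plane, $h$ is holomorphic and $\sinh$ has a holomorphic logarithm. This formula therefore continues $A$ to that half-plane, with Gaussian decay in horizontal strips. By evenness, $A$ is holomorphic off the two cuts $\pm i[\pi,\infty)$.

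**Step 2: The singularity at $i\pi$.** For $0<q<2$, the point $r=i(\pi-2\arcsin\sqrt{q/2})$ satisfies $\cosh r=q-1$ and $\sinh r=i\sqrt{q(2-q)}$. Hence
$$F(q-1)=\sum_{k\ge-2\rho}a_k\,q^{k/2}\qquad(0<q<2).$$
For $h_{\rm wr}$ we have $a_{-2\rho}\ne0$. For $h_{\rm Rie}$ we have $a_k=0$ when $k<0$, and $a_1\ne0$.

Take $u\in i(0,\pi)$ with $q=1+\cosh u<1/2$, and split
$$A(u)=\int_q^\infty F(s-1)(s-q)^{\rho-1}ds$$
at $2q$ and at $1$. The integral over $[1,\infty)$ is holomorphic in $|q|<1$. The integral over $[q,2q]$ equals $q^\rho\int_1^2F(qs-1)(s-1)^{\rho-1}ds$, which is a power series in $\sqrt q$. The remaining integral is
$$\sum_{j\ge0}\sum_ka_k\binom{\rho-1}j(-q)^j\int_{2q}^1s^{k/2+\rho-j-1}ds .$$
If $j\ne k/2+\rho$, then $q^j$ times the last integral equals
$$\frac{q^j-2^{-j}(2q)^{k/2+\rho}}{k/2+\rho-j},$$
and the denominator has modulus at least $1/2$. The binomial coefficients are bounded and $\sum|a_k|<\infty$, so these terms add up to a convergent power series in $\sqrt q$. The terms with $j=k/2+\rho$ produce a logarithm. Thus
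$$A(u)=H_1(\sqrt q)-H_2(q)\log q,\qquad H_2(q)=\sum_{j\ge0}\binom{\rho-1}ja_{2j-2\rho}\,(-q)^j,$$
with $H_1$ holomorphic near $0$.

For $h_{\rm wr}$, $H_2(0)\ne0$. For $h_{\rm Rie}$ with $d$ even, $2j-2\rho$ is odd and no binomial coefficient vanishes, so $H_2$ has a zero of order exactly $d/2$. Now $\sqrt q=\sqrt2\cosh(u/2)$ has a simple zero at $i\pi$. In Case I, therefore, on a slit disk about $i\pi$,
$$A(u)=G_1(u)+G_2(u)\log(\pi+iu),$$
where $G_1,G_2$ are holomorphic and $G_2$ vanishes at $i\pi$ to order exactly $a-1$.

Move the contour in (3.1) to $\operatorname{Im}u=\pi+\delta$, with $\delta$ small, going around the cut. We get
$$\hat h(\zeta)=\pm2\pi C\,e^{-\pi\zeta}\int_0^\delta e^{-\zeta s}G_2(i\pi+is)\,ds+O\big(e^{-(\pi+\delta)\tau}\big).$$
Taylor's formula for $G_2$ now gives (i).

**Step 3: Odd dimension.** Here $\rho$ is an integer, so
$$(\cosh r-\cosh u)^{\rho-1}=\sum_{|l|<\rho}P_l(r)e^{lu},$$
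where the $P_l$ are polynomials in $\cosh r$. By (3.1) and Fubini's theorem,
$$\hat h_{\rm Rie}(\zeta)=C\int_0^\infty e^{-r^2/2\sigma^2}\sinh r\int_{-r}^re^{i\zeta u}(\cosh r-\cosh u)^{\rho-1}du\,dr .$$
Evaluating the inner integral and using the evenness of $P_l$, we obtain
$$\hat h_{\rm Rie}(\zeta)=C\int_{\mathbb R}e^{i\zeta r-r^2/2\sigma^2}\,J(r)\,dr,\qquad J(r)=\sinh r\sum_l\frac{P_l(r)e^{lr}}{i\zeta+l}.$$

Expand $(i\zeta+l)^{-1}$ in powers of $1/\zeta$. The sum $\sum_ll^jP_l(r)e^{lr}$ is the $j$th derivative of $(\cosh r-\cosh u)^{\rho-1}$ at $u=r$. It vanishes for $j<\rho-1$ and equals $(\rho-1)!\,(-\sinh r)^{\rho-1}$ for $j=\rho-1$. Hence
$$J(r)=(\rho-1)!\,(i\zeta)^{-\rho}\Big[\sinh^\rho r+\sum_k\varepsilon_k(\zeta)e^{kr}\Big],$$
where $k$ runs over a fixed finite set of integers and $\varepsilon_k(\zeta)=O(1/|\zeta|)$. Finally,
$$\int_{\mathbb R}e^{(i\zeta+k)r-r^2/2\sigma^2}dr=\sqrt{2\pi}\,\sigma\,e^{\sigma^2k^2/2}\,e^{ik\sigma^2\zeta}\,e^{-\sigma^2\zeta^2/2},$$
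which proves (ii). □

### 3.2 The proposed estimators

In Cases I, II and III respectively, put
$$T_j=\frac{\log j}{2\pi},\qquad T_j=\frac{\sqrt{\log j}}\sigma,\qquad T_j=\log j .$$
In Cases I and II we use the recursive kernel estimator
$$f_n(p)=\frac1n\sum_{j=1}^nD_{T_j}(r(p,X_j)),\qquad D_T(r)=\int_0^T\varphi_\lambda(r)\,\nu(d\lambda). \tag{3.2}$$
By Theorem 2.1, this is the special case $Z_\lambda=e_\lambda$ of
$$f_n=\operatorname{Re}\,U^*\Big[\lambda\mapsto\frac1n\sum_{j=1}^n\mathbf 1_{\{\lambda\le T_j\}}Z_\lambda(X_j)\Big]. \tag{3.3}$$

In Case III we use (3.3) with
$$Z_\lambda(p)(\xi)=\frac{\hat h(\lambda)}{2\pi i\,\mathcal N(\lambda)}\int_{\partial S_b}\frac{E_\zeta(p)(\xi)}{\hat h(\zeta)}\,\frac{e^{-(\zeta-\lambda)^2}}{\zeta-\lambda}\,d\zeta, \tag{3.4}$$
where $\partial S_b$ is the positively oriented boundary of the strip $|\eta|\le b$. By the proof of Lemma 2.4, $1/\hat h$ is holomorphic off the real axis and grows at most exponentially in closed strips that avoid this axis. So (3.4) does not depend on $b>0$.

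The next lemma shows that $Z_\lambda(X_0)$ has the same mean as the unit vector $e_\lambda(X_0)$, but a much smaller norm at high frequencies.

**Lemma 3.3** *In Case III, $\int Z_\lambda f\,dv=\tilde f(\lambda)$ for all $f\in\mathcal F(h)$, and $\sup_p\|Z_\lambda(p)\|\le C\langle\lambda\rangle^{-\rho}$.*

*Proof* Fix $\xi\neq0$ and take $b=\rho/2$. By (2.4) with $a=\rho$, we have $|E_\zeta(p)(\xi)|\le C|\xi|^{-\rho}$ for all $p$ and all $\zeta$ in the strip. If $f=\mu*h$, then (2.2) gives
$$\int E_\zeta f\,dv=\hat h(\zeta)\int E_\zeta\,d\mu .$$
The last integral is bounded and holomorphic in the strip. Fubini's theorem and Cauchy's formula give $\int Z_\lambda f\,dv=\hat h(\lambda)\tilde\mu(\lambda)=\tilde f(\lambda)$.

For $\lambda\le2$, the norm bound follows from (2.3) with $a=\rho$, again taking $b=\rho/2$. Let $\lambda\ge2$. The functions $\log\gamma$ and $\log\langle\cdot\rangle$ are Lipschitz, so Lemma 2.4(ii) gives
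$$|\hat h(\lambda)/\hat h(\zeta)|\le C\lambda^{-b}e^{C|\tau-\lambda|}\qquad(\zeta\in\partial S_b). \tag{3.5}$$
Factors $e^{C|\tau-\lambda|}$ are integrable against the Gaussian in (3.4). Put $s=|\xi|y$ and consider two regions.

*The region $s\le\sqrt\lambda$.* On $\partial S_b$ we have
$$|K_{i\zeta}(s)|\le C\gamma(\lambda)(\lambda/s)^be^{C|\tau-\lambda|}.$$
For $|\tau|\ge\lambda/2$ this follows from Lemma 2.4(i). For $|\tau|<\lambda/2$ it follows from (2.4), because $|\tau-\lambda|\ge\lambda/2$. With (3.5), we get
$$|Z_\lambda(p)(\xi)|\le C\,y^\rho\lambda^{-\rho}s^{-b}.$$
Choose $b=\rho/2$ when $s\le1$ and $b=2\rho$ when $s>1$. The contribution of this region to $\|Z_\lambda(p)\|^2$ is then at most
$$C\lambda^{-2\rho}\int_0^\infty\min(s^{-\rho},s^{-4\rho})\,s^{2\rho-1}ds\le C\lambda^{-2\rho}.$$

*The region $s>\sqrt\lambda$.* Take $b=2\rho$. Here $s^{2\rho-1}\le\lambda^{-2\rho}s^{6\rho-1}$, so (2.3) with $a=3\rho$ gives
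$$\big\|E_\zeta(p)\mathbf 1_{\{s>\sqrt\lambda\}}\big\|\le C\lambda^{-\rho}\langle\tau\rangle^{3\rho}\gamma(\tau)\le C\lambda^\rho\,\mathcal N(\lambda)\,e^{C|\tau-\lambda|}.$$
By (3.5) and Minkowski's inequality, this region also contributes at most $C\lambda^{-2\rho}$. □

### 3.3 Upper bounds under strong mixing

Let $\ell_n$ be $(\log n)^d$, $(\log n)^{d/2}$ and $\log n$ in Cases I, II and III respectively.

**Theorem 3.4** *Under **H1** and **H2**, for all $n\ge2$,*
$$\mathbb E\|f_n-f\|^2\le C\Big(1+\sum_{l\ge1}\alpha(l)\Big)\frac{\ell_n}n,$$
*where $C$ depends only on $d$ and $\sigma$. In Case I, if **H3** also holds,*
$$\mathbb E\|f_n-f\|^2\le(1+o(1))\,\frac{\omega_d}n\Big(\frac{\log n}{4\pi^2}\Big)^d. \tag{3.6}$$
*For independent observations, (3.6) is uniform over $f\in\mathcal F(h)$.*

*Proof* The operator $U^*$ is a contraction, $U^*\tilde f=f$, and $\|\tilde f(\lambda)\|\le|\hat h(\lambda)|$. Set
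$$c_l(\lambda)=\mathbb E\big(Z_\lambda(X_0),Z_\lambda(X_l)\big)-\|\tilde f(\lambda)\|^2,\qquad B(T)^2=\int_T^\infty\hat h^2\,d\nu .$$
The bias–variance decomposition in $L^2(\nu;\mathcal H)$ gives
$$\mathbb E\|f_n-f\|^2\le\frac1n\int_0^{T_n}\sum_{l\in\mathbb Z}|c_l|\,d\nu+\Big(\frac1n\sum_{j=1}^nB(T_j)\Big)^2. \tag{3.7}$$

By Lemmas 3.2 and 2.4, for $j\le n$ we have $B(T_j)^2\le C\langle T_n\rangle^{d-1}/j$ in Cases I and II, and $B(T_j)^2\le C/j$ in Case III. The last term of (3.7) is thus $o(\ell_n/n)$, uniformly in $f$.

By Theorem 2.3,
$$\sum_l|c_l(\lambda)|\le\Big(1+2C_0\sum_{l\ge1}\alpha(l)\Big)\sup_p\|Z_\lambda(p)\|^2 .$$
The $\nu$-integral of this supremum over $[0,T_n]$ equals $V(T_n)$ in Cases I and II. In Case III it is at most $CT_n$, by Lemma 3.3. This proves the first bound.

In Case I we have $0\le c_0\le1$ and $c_l(\lambda)=\mathbb E\,\varphi_\lambda(r(X_0,X_l))-\|\tilde f(\lambda)\|^2$. Under **H3**, $c_l(\lambda)\to0$ as $\lambda\to\infty$ for each $l\ne0$. Since $|c_l|\le C_0\alpha(|l|)$, dominated convergence gives $\sum_{l\ne0}|c_l(\lambda)|\to0$. So the first term of (3.7) is at most $(1+o(1))V(T_n)/n$, which is (3.6). Under independence, $c_l=0$ for $l\ne0$, and the bound is uniform. □

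**Remark 3.5** In Case III, estimators of the form $n^{-1}\sum_jk_j(r(\cdot,X_j))$ cannot attain the minimax rate. Here the $k_j$ are arbitrary real, deterministic, square-integrable kernels, which may depend on $n$. Take independent observations with density $h$, and put $P=\hat h^2$ and $\bar m=n^{-1}\sum_j\hat k_j$. As in Watson and Leadbetter [25], the risk equals
$$\int\Big[P(1-\bar m)^2+\frac{1-P}{n^2}\sum_j\hat k_j^2\Big]d\nu\ \ge\ \int\frac{P(1-P)}{1+(n-1)P}\,d\nu .$$
Let $N=\log n/(4\pi)$. By Lemma 2.4(iii), $1/n\le P\le1/2$ on a fixed proportion of $[N,2N]$ for large $n$. The risk is therefore at least $c(\log n)^d/n$. That equivariant estimators need not be minimax for a non-amenable group goes back to Stein; see [13].

### 3.4 Lower bounds

The perturbations used in a lower bound must be dominated by a mixing density, although volume grows exponentially. The following form of the van Trees inequality isolates what is needed.

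**Lemma 3.6** *Fix a closed ball $D\subset M$, a positive continuous function $\kappa$ on $D$, and $\varepsilon>0$. For each large $n$, suppose we are given numbers $I\ge1$ and $T$, with $T\to\infty$ and $T=O(\log n)$, a positive probability density $u$, and $O(\log n)$ real integrable radial functions $w_l$ of integral zero. Put $k_l=w_l*h$. Assume that for all $z\in D$, $p\in M$ and $\lambda\in\mathbb R$:*

*(a) $\sum_l\hat k_l(\lambda)^2\le1$;*

*(b) $|w_l(r(z,p))|\le n^{1/2-\varepsilon}\,u(p)$ for all $l$;*

*(c) $\displaystyle\sum_l\int\frac{k_l(r(z,\cdot))^2}{u*h}\,dv\le\frac I{\kappa(z)}$.*

*Then, with $S=\int_0^T\sum_l\hat k_l^2\,d\nu$,*
$$R_n(h)\ge(1-o(1))\,\frac{S^2}{nI}\int_D\kappa\,dv .$$

*Proof* Up to a null set, partition $D$ into $O(T^{2d})$ sets $B_j$ of positive volume $v_j$ and diameter at most $T^{-2}$. Put
$$\chi_j=v_j^{-1/2}\mathbf 1_{B_j},\qquad\kappa_j=\inf_{B_j}\kappa,\qquad g_{jl}=\chi_j*k_l .$$

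**Step 1: Three properties of the $g_{jl}$.** For real $G\in L^2(M)$, Bessel's inequality and (a) give
$$\sum_{j,l}(G,g_{jl})^2=\sum_{j,l}(G*k_l,\chi_j)^2\le\sum_l\|G*k_l\|^2\le\|G\|^2 .$$
By duality, for all real $t_{jl}$,
$$\Big\|\sum t_{jl}\,g_{jl}\Big\|^2\le\sum t_{jl}^2. \tag{3.8}$$
By Theorem 2.1 and (2.1), uniformly in $j$ and $\lambda\le T$,
$$\|\tilde\chi_j(\lambda)\|^2=v_j^{-1}\int_{B_j}\int_{B_j}\varphi_\lambda(r(p,z))\,dv(p)\,dv(z)\ge(1-o(1))v_j .$$
Hence
$$\sum_l\|g_{jl}\|^2\ge(1-o(1))\,v_jS. \tag{3.9}$$
Finally, the Cauchy–Schwarz inequality gives $g_{jl}(p)^2\le\int_{B_j}k_l(r(z,p))^2dv(z)$. By (c),
$$\sum_l\int\frac{g_{jl}^2}{u*h}\,dv\le\frac{I\,v_j}{\kappa_j}. \tag{3.10}$$

**Step 2: The prior.** Let $\delta=n^{-1/2+\varepsilon/2}$. For $|\theta_{jl}|\le\delta$, put
$$u_\theta=u+\sum\theta_{jl}\,\chi_j*w_l .$$
The number of indices is at most a power of $\log n$, so (b) gives $u_\theta=(1+o(1))u$ uniformly. Also $\int u_\theta\,dv=1$. For large $n$, therefore,
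$$f_\theta=u_\theta*h=u*h+\sum\theta_{jl}\,g_{jl}$$
belongs to $\mathcal F(h)$, and $f_\theta\ge(1-o(1))\,u*h$.

Give the $\theta_{jl}$ independent priors with density $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$. Let $L_{jl}$ be the derivative in $\theta_{jl}$ of the logarithm of the joint density of $(\theta,X_1,\dots,X_n)$. Since $\int g_{jl}\,dv=0$,
$$\mathbb EL_{jl}^2=n\,\mathbb E\int\frac{g_{jl}^2}{f_\theta}\,dv+\frac{\pi^2}{\delta^2}.$$

**Step 3: Conclusion.** Let $f_n$ be any estimator with finite Bayes risk $\mathcal R$. Integration by parts in $\theta_{jl}$ gives $\mathbb E[(f_n-f_\theta,g_{jl})L_{jl}]=\|g_{jl}\|^2$. Multiply by $\kappa_j$, sum, and apply the Cauchy–Schwarz inequality and (3.8):
$$\Big(\sum_{j,l}\kappa_j\|g_{jl}\|^2\Big)^2\le\mathcal R\sum_{j,l}\kappa_j^2\,\mathbb EL_{jl}^2 .$$
Put $\Sigma=\sum_j\kappa_jv_j$, which tends to $\int_D\kappa\,dv$. By (3.9), the left side is at least $(1-o(1))S^2\Sigma^2$. By (3.10), the sum on the right is at most $(1+o(1))nI\Sigma+o(n)$. The maximal risk is at least $\mathcal R$, and the lemma follows. □

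*Proof of Theorem 3.1* The upper bounds are contained in Theorem 3.4. We prove the lower bounds.

**Case I.** By Lemma 3.2(i), $\hat h$ has finitely many zeros in the strip $|\eta|\le\rho+1$. Let $P$ be the monic polynomial whose roots are these zeros, with multiplicity, together with $\pm i\rho$. It is real and even, of degree $2q$, say. Choose $b$ larger than $d(d+2)$ and than the modulus of every root, and put
$$Q(\zeta)=P(\zeta)/(\zeta^2+b^2)^q .$$
On $\mathbb R$ we have $|Q|\le1$ and $Q(\lambda)=1+O(\langle\lambda\rangle^{-2})$.

Fix $0<\varepsilon<1/4$ and set
$$T=\frac{(1-4\varepsilon)\log n}{2\pi},\qquad m(\zeta)=\frac{Q(\zeta)}{\sqrt\pi}\int_{-T}^Te^{-(\zeta-s)^2}ds .$$
The function $m/\hat h$ is holomorphic on $|\eta|\le\rho+1$ and vanishes at $i\rho$. In that strip it is bounded by
$$C\langle\tau\rangle^{d+1}\exp\big(\pi|\tau|-(|\tau|-T)_+^2\big).$$
Lemma 2.2 provides $w$ with $\hat w=m/\hat h$, with integral zero, and with
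$$|w(r)|\le CT^Ce^{\pi T}e^{-dr}.$$

We apply Lemma 3.6 to this single function, with $u\propto e^{-d\,r(o,\cdot)}$ and any fixed ball $D$. The function $k=w*h$ has $\hat k=m$, so (a) holds. Condition (b) holds for large $n$ because $e^{\pi T}=n^{1/2-2\varepsilon}$.

Let $\kappa=u*h=h*u$. This is a probability density, and it is a mixture of translates of $u$. Hence $\kappa(p)\ge e^{-d\,r(z,p)}\kappa(z)$, and (c) holds with $I=\int k^2e^{dr}dv$.

It remains to evaluate $S$ and $I$. From the definition of $m$,
$$\int|m-\mathbf 1_{[0,T]}|^2\,d\nu=O(T^{d-1}), \tag{3.11}$$
so $S\sim\|k\|^2\sim V(T)$.

Fix $\delta>0$. Let $\psi$ be an even Schwartz function of integral one whose Fourier transform is supported in $[-\delta,\delta]$. The Euclidean convolution of $\mathbf 1_{[-T,T]}$ with $\psi$ also satisfies (3.11). By the Paley–Wiener theorem, it is the spherical transform of a function that vanishes for $r>\delta$. Consequently
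$$\int_{r>\delta}k^2\,dv=O(T^{d-1}).$$
Lemma 2.2, applied to $m$ with $\eta=d(d+2)$, gives $|k(r)|\le CT^de^{-(\rho+\eta)r}$. Hence $\int k^2e^{d(d+2)r}dv=O(T^{2d})$. By Hölder's inequality,
$$\int_{r>\delta}k^2e^{dr}dv=O\Big(T^{(d-1)\frac{d+1}{d+2}+\frac{2d}{d+2}}\Big)=o(T^d).$$
Thus $\limsup I/V(T)\le e^{d\delta}$ for every $\delta>0$. Since $I\ge\|k\|^2$, we conclude that $I\sim V(T)$.

Lemma 3.6 now gives
$$R_n(h)\ge(1-o(1))\,\frac{V(T)}n\int_D\kappa\,dv .$$
Let $D$ increase to $M$ and let $\varepsilon\to0$.

**Cases II and III.** Put $(\beta,s)=(0,2)$ in Case II and $(\beta,s)=(1,1)$ in Case III. Let $\Lambda(\zeta)=(\zeta^2+(\rho+2)^2)^{1/2}$, which is holomorphic for $|\eta|<\rho+2$. Define
$$\Omega(\zeta)=\frac{\zeta^2+\rho^2}{\Lambda(\zeta)^2}\times\begin{cases}e^{\sigma^2\zeta^2/2}&\text{for }h_{\rm heat},\\ \Lambda(\zeta)^\rho\,e^{\sigma^2\zeta^2/2}&\text{for }h_{\rm Rie},\\ \Lambda(\zeta)^{1/2}\cosh(\pi\zeta/2)&\text{for }h_{\rm hyp}.\end{cases}$$
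By Lemmas 3.2 and 2.4, for $|\eta|\le\rho+1$ and all large $N$,
$$|\Omega(\zeta)\hat h(\zeta)|\le C\langle\tau\rangle^{\beta|\eta|},\qquad\int_N^{2N}(\Omega\hat h)^2\,d\lambda\ge cN. \tag{3.12}$$
The second bound holds because a nonzero trigonometric polynomial has positive mean square, and the sine in Lemma 2.4(iii) has mean square $1/2$.

Let $N=\lfloor c_0(\log n)^{1/s}\rfloor$ and $T=2N$. For integers $l\in[N,2N]$, define $w_l$ through Lemma 2.2 by
$$\hat w_l(\zeta)=c_1\,\Omega(\zeta)\big(e^{-\sigma^2(\zeta-l)^2}+e^{-\sigma^2(\zeta+l)^2}\big).$$
These functions have integral zero, since $\Omega(i\rho)=0$. By (3.12), condition (a) holds if $c_1$ is small, and
$$S\ge cN^d,\qquad\|k_l\|^2\le CN^{2\rho}.$$

Put $r_0=1+\beta\log N$. Lemma 2.2 with $\eta=\rho+1$ gives $|w_l(r)|\le e^{CN^s}e^{-dr}$ for all $r$. In Case II this uses the identity $\tau^2/2-(\tau-l)^2=l^2-(\tau-2l)^2/2$. The same lemma and (3.12) give, for $r\ge r_0$,
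$$|k_l(r)|\le CN^{\rho+\beta(\rho+1)}e^{-dr}\le CN^\rho e^{-\rho r_0}e^{-d(r-r_0)} .$$

Let $D$ be the unit ball about $o$, let $\kappa=1$, and let $u$ be the radial density proportional to $e^{-d(r-r_0)_+}$. Then
$$u\asymp e^{-2\rho r_0}e^{-d(r-r_0)_+}.$$
Condition (b) holds with $\varepsilon=1/4$ if $c_0$ is small. Since $\log u$ is $d$-Lipschitz, $u*h\ge cu$.

For $z\in D$, split the integral in (c) at distance $r_0$ from $z$. This gives
$$\int\frac{k_l(r(z,\cdot))^2}{u*h}\,dv\le Ce^{2\rho r_0}\Big(\|k_l\|^2+N^{2\rho}\int_{r_0}^\infty e^{(-2d+d+2\rho)(r-r_0)}dr\Big)\le CN^{2\rho+2\rho\beta},$$
because $2\rho-d=-1$. Summing over $l$, we see that (c) holds with $I=CN^{d+2\rho\beta}$. Lemma 3.6 yields
$$R_n(h)\ge c\,N^{d-2\rho\beta}/n .$$
This is of order $(\log n)^{d/2}/n$ in Case II and of order $(\log n)/n$ in Case III. □

## 4 Examples on the Poincaré disk

For $d=2$, both $h_{\rm Rie}$ and $h_{\rm wr}$ fall under Case I. With $P_{-1/2+i\lambda}$ the Legendre function, the estimator (3.2) is
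$$f_n(p)=\frac1{2\pi n}\sum_{j=1}^n\int_0^{(\log j)/2\pi}P_{-1/2+i\lambda}\big(\cosh r(p,X_j)\big)\,\lambda\tanh(\pi\lambda)\,d\lambda . \tag{4.1}$$

### 4.1 Independent observations

Formula (4.1) involves neither $\sigma$ nor the choice between the two laws. By Theorems 3.1 and 3.4, it is asymptotically minimax, constant included, over each of the corresponding mixture classes. Rescaling the metric shows that on the plane of constant curvature $-\varkappa<0$,
$$R_n(h)\sim\frac{\varkappa\,(\log n)^2}{16\pi^3\,n}.$$
The leading term depends on the curvature alone. The limit is taken with $\sigma$ fixed, and we claim no uniformity as $\sigma\to0$. In particular, the formula should not be read as a finite-sample approximation for small scales, such as the value $\sigma=0.2$ used in [5].

### 4.2 Dependent observations

The second simulation of [5] maps a stationary isotropic Gaussian autoregression into the disk by the exponential map. Its marginal law is a wrapped Gaussian, its mixing coefficients decay geometrically [20], and ties have probability zero. So (3.6) applies to it.

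For an example with a nontrivial mixing distribution, let $(Y_j)$ be any stationary signal on the disk with summable strong mixing coefficients. Given the signal, let the $X_j$ be independent with densities $h(r(Y_j,\cdot))$, where $h$ is either of the two laws. Independent noise does not increase the mixing coefficients, so **H1**–**H3** hold. The risk of (4.1) is again at most $(1+o(1))(\log n)^2/(16\pi^3n)$.

## 5 Conclusion and perspectives

Four laws that all play the role of the normal distribution on $\mathbb H^d$ lead to three different minimax rates for their mixtures. For the Riemannian Gaussian law the rate depends on the parity of the dimension, and for the hyperboloid law it does not depend on the dimension at all. Recursive estimators attain these rates under summable strong mixing.

The exact constants in Cases II and III remain open. It would also be of interest to find the rates for Hellinger loss, to describe the transition to the Euclidean rate when $\sigma$ tends to zero with $n$, and to treat symmetric spaces of higher rank.
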